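# Tight Bounds on the Iterative Evaluation of Datalog° Programs with Stable Wedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im, Moseley, Ngo and Pruhs showed that a Datalog° program over a $p$-stable commutative semiring converges in $O(\sigma pn^2(n^2\lg\lambda+\lg\sigma))$ iterations. Here $n$ is the number of ground IDB atoms, $\sigma$ is the number of input values, and $\lambda$ bounds the length of a product. Their argument invokes stability only for the values of *wedges*, the pumpable pieces of a parse tree. We determine how far any such argument can go. Over arbitrary commutative semirings, the worst-case convergence rate of programs whose wedges have $p$-stable values is
$$\Theta\big(pn\,(\sigma+(n+\sigma)\log_{p+1}\lambda)\big)$$
for all $p,\sigma\ge1$ and $n,\lambda\ge2$. For $p\ge2$ the lower bound holds even when every product of input values is $p$-stable. So the recent $O(pn)$ bound for $p$-stable semirings cannot be proved without applying stability to sums. The upper bound rests on an asymptotically optimal small-support theorem for families of parse trees.

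## 1. Introduction

Datalog° [1] replaces the Boolean connectives of Datalog by the operations of a commutative semiring. Once grounded, a program is a polynomial map $f:S^n\to S^n$. Iterative evaluation applies $f$ repeatedly, starting at $\mathbf 0$, and the number of steps before nothing changes is the *convergence rate*. Bounds on it are stated in terms of stability: an element $u$ is *$p$-stable* if $1\oplus u\oplus\dots\oplus u^p$ is unchanged by adding $u^{p+1}$.

Im, Moseley, Ngo and Pruhs [9] gave the first polynomial bound for nonlinear programs over semirings in which every element is $p$-stable. Using a strengthened Parikh theorem and a small-support lemma, they rearrange a deep parse tree until one wedge occurs $p+1$ times. Frisk et al. [5] later proved the bound $(2p+2)n$, which is optimal for such semirings up to a constant factor.

The two proofs use different amounts of stability. The proof in [5] applies it to sums of values. The proof in [9] applies it only to the value of one wedge, which is a product of input values. That is a condition on the program and its input, like the absence of negative cycles in a shortest path problem. It makes sense over semirings that are not stable, for which [9] asks for program-dependent bounds.

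**Our Contributions.** We find the worst-case rate under this condition in all four parameters of [9]. Call a program *$p$-wedge-stable* if each of its finitely many simple wedges (Section 2.3) has a $p$-stable value. Call it *$p$-product-stable* if every product of its input values is $p$-stable; this is a stronger condition. Throughout, $p,\sigma\ge 1$ and $\lambda\ge2$, and
$$B:=pn\big(\sigma+(n+\sigma)\log_{p+1}\lambda\big).$$

**Theorem 1.1.** *For every $n\ge2$ there is a $p$-wedge-stable program over an idempotent commutative semiring, with $n$ ground IDB atoms, $\sigma$ input values and products of length at most $\lambda$, whose convergence rate exceeds $B/150$. If $p\ge2$, the program can be taken $p$-product-stable, over a semiring that depends only on $p$ and $\sigma$.*

**Theorem 1.2.** *Over any commutative semiring, a $p$-wedge-stable program with $n$ ground IDB atoms, $\sigma$ input values and products of length at most $\lambda$ converges within $26B$ steps.*

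Thus the bound of [9] can be lowered by a factor of order at least $n^2$ using only stability of wedges. No argument that applies stability only to wedges can go further, and for $p\ge2$ arbitrary products do not help. Theorem 1.1 does not conflict with [5], because its semirings are not required to be $p$-stable.

The quadratic term already appears for one fixed program.

**Corollary 1.3.** *For each fixed $p\ge2$ there is a commutative semiring with an element $a$, all of whose powers are $p$-stable, over which*
$$R(x)\;\text{:-}\;U(x)\oplus\bigoplus_{y,z}E(x,y,z)\otimes R(y)\otimes R(z)$$
*has worst-case rate $\Theta(n^2)$ on databases whose nonzero values are $1$ and $a$.*

We can also locate, within a factor of about two, how long the stable sums must be for a linear bound to hold.

**Corollary 1.4.** *Fix $p\ge2$, $\sigma$ and $\lambda$. Consider programs over idempotent commutative semirings in which every sum of at most $t$ products of input values is $p$-stable. The worst-case rate is $\Theta(n^2)$ if $1\le t\le p/2$, and $O(n)$ if $t\ge p+1$.*

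Over $p$-stable semirings, linear and nonlinear programs have the same worst-case rate up to a constant [5]. Under wedge stability with $p,\sigma,\lambda$ fixed they do not.

**Proposition 1.5.** *A linear $p$-wedge-stable program converges in $O\big(pn\sigma(1+\log_{p+1}(\lambda n))\big)$ steps.*

For product stability with $p=1$, our lower bound is superlinear but does not match Theorem 1.2.

**Proposition 1.6.** *There are $1$-product-stable programs with $\sigma=\lambda=2$ and rate $\Omega(n^{3/2})$.*

**Related Works.** Stability of cycle weights is a classical hypothesis for path problems; see Gondran and Minoux [6] and Mohri [11]. The $O(pn^3)$ bound of [8] for linear programs also applies stability only to cycles. The revised version of [8] exhibits walks of length $\Omega(pn^3)$, over quadratically many edges, in which nothing can be repeated $p+1$ times. That is the closest earlier limitation on the method that we know. It concerns linear programs and does not address the dependence on $\sigma$ and $\lambda$.

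Our upper bound keeps the plan of [9], which is to find a repeated wedge. Its counting step refines the pigeonhole argument of Eisenbrand and Shmonin [3]; see [2] for sharper support bounds for integer programs, and [7] for a use of such arguments on production counts. The balance equations for production counts are due to Esparza [4]. Our lower bound combines digit restrictions, as in the progression-free sets of Salem and Spencer [12], with generators like those of telescopic numerical semigroups [10]. The only outside result our proofs rely on is the bound of [5], in the second half of Corollary 1.4.

**Paper Organization.** Section 2 fixes notation, and Section 3 states the two main tools and outlines the arguments. Section 4 proves Theorem 1.1. Sections 5 and 6 prove Theorem 1.2. Section 7 lists open cases. The appendix proves the corollaries and propositions above.

## 2. Background

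### 2.1 Semirings

All semirings are commutative. A semiring is *idempotent* if $1\oplus1=1$. We write $u^{(p)}=1\oplus u\oplus\dots\oplus u^p$, so $u$ is $p$-stable when $u^{(p)}=u^{(p+1)}$. An element $s$ *absorbs* $z$ if $s\oplus z=s$. We take $0\in\mathbb N$, write $\lg=\log_2$, and let $e_j$ denote the $j$th unit vector.

### 2.2 Grounded Programs and Grammars

A grounded program is a map $f=(f_1,\dots,f_n)$. Each $f_i$ is a finite sum of monomials, and each monomial is a product of at most $\lambda$ symbols. A symbol is one of the variables $X_1,\dots,X_n$ or one of the input values $a_1,\dots,a_\sigma$. Variables that stay zero may be deleted, along with the monomials containing them. Every such map is the grounding of a Datalog° program with nullary predicates. The program is *linear* if each monomial has at most one variable occurrence. Its rate is the least $q$ with $f^{(q)}(\mathbf 0)=f^{(q+1)}(\mathbf 0)$.

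We read each monomial of $f_i$ as a grammar rule with *head* $X_i$ and that monomial as *body*. Repeated monomials are different rules, and bodies may be empty.

A *parse tree* $T$ has nodes labeled by rules. A node has one child for each variable occurrence in its body, and the child has that variable as head. The *size* of $T$ is its number of nodes. Its *depth* is the largest number of nodes on a root-to-leaf path. Its *Parikh vector* $\Psi(T)\in\mathbb N^\sigma$ counts the occurrences of each $a_j$. Its *value* is $Z(T)=a^{\Psi(T)}$, where $a^v=\bigotimes_j a_j^{v_j}$.

Let $\mathcal T^i_q$ be the set of parse trees with root head $X_i$ and depth at most $q$. Distributivity and induction on $q$ give
$$f_i^{(q)}(\mathbf 0)=\bigoplus_{T\in\mathcal T^i_q}Z(T).\tag{1}$$

### 2.3 Wedges

A *wedge at $A$* is a nonempty parse tree with root head $A$ in which exactly one occurrence of $A$, the *hole*, is left unexpanded. Size, Parikh vector and value are defined as for trees. A wedge at $A$ can be inserted above any node with head $A$, and an occurrence of a wedge in a tree can be cut out.

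The *spine* is the path of nodes from the root to the hole. A wedge is *simple* if its spine nodes have distinct heads and no subtree hanging off the spine repeats a head along a path. Simple wedges have depth at most $2n$, so there are finitely many. A wedge that is not simple contains a smaller wedge, lying between two nodes with the same head. Hence every wedge contains a simple one.

## 3. Technical Overview

For the lower bound we use a semiring of sets of exponent vectors, in which stability of products means that arithmetic progressions may be extended. The difficulty is that extending progressions creates vectors that no parse tree has, and these create further progressions. We need an invariant that survives this process. The next lemma supplies it.

Fix integers $k\ge1$ and $b\ge2k+1$. For $m\ge1$ let
$$C_m=\{b^{m-1}\}\cup\{b^{m-1-i}+b^{m-1+i}:1\le i<m\},\qquad w_m=k\sum_{c\in C_m}c .$$
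Each element of $C_m$ has at most two nonzero digits, so a small grammar can generate all of them.

**Lemma 3.1.** *There is a set $F_m\subseteq\mathbb N$ with the following properties.*

- *(a) $w_m\notin F_m$, and every integer above $w_m$ lies in $F_m$.*
- *(b) $\sum_{c\in C_m}\kappa_c\,c\in F_m$ for every $\kappa\in\mathbb N^{C_m}$ other than the constant vector $k$.*
- *(c) If $d\ge 1$ and $y-d,\,y-2d,\dots,y-(k+2)d$ all lie in $F_m$, then $y\in F_m$.*

With $k=p-1$, the number $w_m$ cannot be reached from sums of fewer than $km$ generators by extending progressions of $p+1$ terms. A long recursive cycle then makes each generator cost $\Omega(n)$ iterations.

For the upper bound we replace the small-support lemma of [9]. That lemma counts wedge vectors, whose entries can be exponentially large. We count rule occurrences instead, and afterwards assemble the rules into trees that are mostly identical. Put
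$$H_p(n)=n+p+2p(\sigma+1)+12p(n+\sigma+1)\log_{p+1}\lambda .$$

**Theorem 3.2.** *Consider a grammar with $n$ variables, $\sigma$ terminals and bodies of length at most $\lambda$. Any family of $K$ parse trees with a common root head can be replaced by a family of $K$ parse trees with that root head, the same total size and the same total Parikh vector, such that:*

1. *it has at most $H_1(n)=O((n+\sigma)\lg\lambda)$ distinct trees;*
2. *for each $p\ge1$ with $K>H_p(n)$, some tree occurs at least $p+1$ times.*

*For all $n,\sigma,\lambda$, some grammar and family require $(n+\sigma)(\lg\lambda)/16$ distinct trees.*

Applied to the wedges along a longest path of a deep tree, part 2 yields $p+1$ identical wedges. Induction on size then shows that the tree is absorbed.

## 4. The Lower Bound

### 4.1 Semirings of Progressions

Fix $p$ and a set of *directions* $D\subseteq\mathbb N^\sigma$. Call $F\subseteq\mathbb N^\sigma$ *closed* if
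$$d\in D\ \text{ and }\ v,v+d,\dots,v+pd\in F\quad\Longrightarrow\quad v+(p+1)d\in F .$$
Intersections of closed sets are closed, so every set $U$ has a least closed superset $\overline U$. The finite subsets of $\mathbb N^\sigma$ form an idempotent semiring under union and Minkowski sum. Identify two of them when they have the same closure.

**Lemma 4.1.** *This identification is a congruence. In the quotient $\mathbf A(p,D)$, let $a_j$ be the class of $\{e_j\}$. Then $a^d$ is $p$-stable for every $d\in D$.*

*Proof.* Clearly $\overline{U\cup V}=\overline{\overline U\cup V}$. For $v\in V$, the set $\{u:u+v\in\overline{U+V}\}$ is closed and contains $U$. Hence $\overline U+V\subseteq\overline{U+V}$, which gives $\overline{U+V}=\overline{\overline U+V}$. So both operations respect the identification. For $d\in D$, the sets $\{0,d,\dots,pd\}$ and $\{0,d,\dots,(p+1)d\}$ have the same closure. ∎

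Singletons are closed, so the $a_j$ are distinct and nonzero.

**Lemma 4.2.** *Suppose a nonrecursive set of rules has a variable $Q$ whose parse trees have exactly the Parikh vectors in $C$. Suppose a closed set $F$ contains every sum of fewer than $K$ vectors of $C$, repetitions allowed, but omits some sum $w$ of vectors of $C$. Add new variables $X_1,\dots,X_\ell$ with the rules*
$$X_i\to X_{i+1}\quad(i<\ell),\qquad X_\ell\to Q\,X_1\mid a_1 .$$
*Then the rate over $\mathbf A(p,D)$ exceeds $\ell K$.*

*Proof.* A tree rooted at $X_1$ that uses the rule $X_\ell\to QX_1$ exactly $j$ times has depth at least $\ell(j+1)$. Its Parikh vector is $e_1$ plus a sum of $j$ vectors of $C$.

By (1), the value of $X_1$ after $\ell K$ steps is therefore the class of a subset of $e_1+F$. The set $e_1+F$ is closed and omits $e_1+w$. Some later value is the class of a set containing $e_1+w$, so the two values differ. ∎

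### 4.2 Proof of Lemma 3.1

Set $C_0=\emptyset$ and $w_0=0$. Let $\gamma_0=1$, and $\gamma_m=1+b^{2m}$ for $m\ge1$. Then $\gamma_m\equiv1\pmod b$, and
$$C_{m+1}=\{\gamma_m\}\cup bC_m,\qquad w_{m+1}=k\gamma_m+bw_m .$$
For $m\ge1$ we have $w_m=k(1+b+\dots+b^{2m-2})<b^{2m-1}$. So for all $m\ge0$ we have $bw_m<\gamma_m$, and hence
$$w_{m+1}<(k+1)\gamma_m.\tag{2}$$

Define $F_0=\mathbb N\setminus\{0\}$ and
$$F_{m+1}=\{y:y>w_{m+1}\}\ \cup\ \{y:(y\bmod b)<k\}\ \cup\ (k\gamma_m+bF_m).$$
For $m=0$, properties (a) and (c) are clear and (b) is vacuous. Assume all three for $m$.

(a) The number $w_{m+1}$ has residue $k$, so it could lie only in the third set. That would require $w_m\in F_m$.

(b) Write the sum as $y=\kappa_0\gamma_m+by'$, where $y'$ is a combination of $C_m$.

- If $\kappa_0<k$, then $y$ lies in the second set.
- If $\kappa_0>k$, then $y$ lies in the first set, by (2).
- If $\kappa_0=k$, the coefficients of $y'$ are not all $k$. So $y'\in F_m$, and $y$ lies in the third set.

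(c) We may assume $y\le w_{m+1}$. The $k+2$ given terms then avoid the first set, so their residues lie in $[0,k]$. The differences of consecutive residues lie in $[-k,k]$ and are congruent modulo $b\ge2k+1$, so they are equal. The residues thus form an integer progression of $k+2$ terms inside $[0,k]$, which must be constant. Hence $b$ divides $d$.

If the common residue is below $k$, then $y$ lies in the second set. Otherwise all the terms lie in the third set. The map $x\mapsto(x-k\gamma_m)/b$ sends them to a progression in $F_m$ with difference $d/b$. By induction its next term is in $F_m$, so $y$ lies in the third set. ∎

### 4.3 Proof of Theorem 1.1

**Parameters.** Let $k=\max(1,p-1)$, and let $b$ be the least power of two above $2k$. Then $k\ge p/2$ and $b\le4p\le(p+1)^2$. Put
$$\tau=\lfloor\lg\lambda\rfloor,\qquad \ell=\lfloor n/2\rfloor,\qquad h=\lceil n/2\rceil-1,$$
$$m_1=\Big\lceil\frac{\tau(h+1)}{2\lg b}\Big\rceil,\qquad m_j=\Big\lceil\frac{\tau}{2\lg b}\Big\rceil\quad(2\le j\le\sigma).$$
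Define
$$C=\{c\,e_j:1\le j\le\sigma,\ c\in C_{m_j}\},\qquad w=(w_{m_1},\dots,w_{m_\sigma})=k\sum_{v\in C}v .$$
By Lemma 3.1(a) and (b), this is the only representation of $w$ as an $\mathbb N$-combination of $C$.

**The grammar.** Let $Y_0$ stand for $a_1$, and add the rules $Y_i\to Y_{i-1}^{2^\tau}$ for $1\le i\le h$. Any exponent $e<\tau(h+1)$ can be written $e=\tau i+r$ with $0\le i\le h$ and $0\le r<\tau$. The word $Y_i^{2^r}$ then derives $a_1^{2^e}$ and has length at most $\lambda/2$.

Each $c\in C_{m_1}$ is a sum of at most two powers $2^e$ with $e\le(2m_1-2)\lg b<\tau(h+1)$. So a word of length at most $\lambda$ derives $a_1^c$. For $j\ge2$, the same calculation with $h=0$ shows that every $c\in C_{m_j}$ is at most $\lambda$, and we use the word $a_j^c$ itself.

Give $Q$ one rule for each of these words, and add the cycle of Lemma 4.2. There are $h+1+\ell=n$ variables, and each becomes nonzero.

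**The closed set for $p\ge2$.** Take $D=\mathbb N^\sigma$, so that the program is $p$-product-stable. Let
$$F=\prod_{j=1}^\sigma\big(F_{m_j}\cup\{w_{m_j}\}\big)\setminus\{w\}.$$
By Lemma 3.1(a) and (b), $F$ contains every combination of $C$ other than the one with all coefficients $k$.

To see that $F$ is closed, suppose $v,\dots,v+pd\in F$ with $d\ne0$, and let $y=v+(p+1)d$. If $d_j=0$, then $y_j=v_j$. If $d_j>0$, we claim that $y_j\in F_{m_j}$. When $y_j>w_{m_j}$ this is (a). Otherwise the $p+1=k+2$ earlier terms in coordinate $j$ are below $w_{m_j}$, so they lie in $F_{m_j}$ and (c) applies. Thus $y$ lies in the product. Since some $d_j$ is positive, $y\neq w$.

**The closed set for $p=1$.** Let $D$ be the additive monoid generated by $C$. Every wedge has its Parikh vector in $D$, so the program is $1$-wedge-stable. Let $F=D\setminus\{w\}$. If $w=v+2d$ with $v,d\in D$ and $d\ne0$, then $w$ has a representation with a coefficient of at least $2$. This contradicts uniqueness, since $k=1$. So $F$ is closed. By uniqueness it also contains every sum of fewer than $|C|$ vectors of $C$.

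**The count.** In both cases Lemma 4.2 shows that the rate exceeds $\ell k|C|$. We have $\tau\ge\frac12\lg\lambda$, $h+\sigma\ge(n+\sigma)/3$ and $\lg b\le2\lg(p+1)$. Therefore
$$|C|\ge\max\Big\{\sigma,\frac{\tau(h+\sigma)}{2\lg b}\Big\}\ge\max\Big\{\sigma,\frac{(n+\sigma)\log_{p+1}\lambda}{24}\Big\}\ge\frac{\sigma+(n+\sigma)\log_{p+1}\lambda}{25}.$$
Since $\ell k\ge pn/6$, the rate exceeds $B/150$. ∎

## 5. Small Support Representations

This section proves Theorem 3.2.

The *count vector* of a family of trees records how often each rule occurs. For a vector $x$ indexed by rules, let $(\partial x)_X$ be the number of rules with head $X$ minus the number of occurrences of $X$ in bodies, both weighted by $x$. The count vector of $K$ trees rooted at $A$ satisfies $\partial x=Ke_A$. We need the following standard fact (compare [4]).

**Lemma 5.1.** *Let $z\ge0$ be an integer vector with $\partial z=0$. Suppose the head of every rule in its support is the head of some node in a family of trees. Then wedges can be inserted into the family so that its count vector increases by exactly $z$.*

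*Proof.* Create $z_r$ nodes labeled $r$, for each rule $r$. For each variable $X$, match the body occurrences of $X$ bijectively with the nodes whose head is $X$, and regard the matched node as a child. Every node now has exactly one parent, so each connected component has exactly one cycle. Deleting an edge of that cycle leaves a wedge. Insert it above a node of the family with the same head. ∎

### 5.1 Choosing the Rule Counts

Let $A$ be the root head of the given family, and let $R$ be the set of rules occurring in it. Set aside at most $n$ of the trees so that they contain every head that occurs in the family. Let $K'\ge K-n$ be the number of remaining trees, and $x^0\in\mathbb N^R$ their count vector.

Let $M$ be the matrix that maps a count vector $x$ to $\partial x$, its Parikh vector and its size. It has $\nu=n+\sigma+1$ rows, and each column has $1$-norm at most $\lambda+2$. Let $x\in\mathbb N^R$ be the lexicographically least solution of $Mx=Mx^0$.

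For each variable $X$ that heads a rule in the support of $x$, choose such a rule $r_X$ with the largest count and call it *major*. The other rules in the support are *minor*.

**Lemma 5.2.** *For every $p\ge1$,*
$$\Phi_p:=\sum_{r\text{ minor}}\min(x_r,p)\ \le\ 2p(\sigma+1)+12p\nu\log_{p+1}\lambda .$$

*Proof.* Let $y_r=\min(x_r,p)$. The map $M$ is injective on the integer box $\prod_r[0,y_r]$. Otherwise some integer vector $z\ne0$ has $Mz=0$ and $|z_r|\le x_r$ for all $r$, and one of $x\pm z$ is a smaller solution.

We bound the number of values that each row takes on this box. Let $s$ be the size of the support of $x$, and let $\rho_i$ be the sum of $|M_{ir}|$ over the support. For a variable row $X$, let $s_X$ be the number of rules in the support with head $X$. Put $s_i=0$ for the other rows. Row $i$ takes at most $1+\sum_r|M_{ir}|y_r$ values.

For each of the $\sigma+1$ rows that do not belong to variables, this is at most $(p+1)(1+\rho_i)$.

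Now consider a variable row $X$. If $M_{Xr}\ne0$, then $X$ is the head of $r$ or occurs in its body. Since $\partial x\ge0$, in both cases $x_r$ is at most the total count of the rules with head $X$. So if $s_X=0$, the row vanishes on the box. Otherwise $x_r\le s_Xx_{r_X}$, and hence $y_r\le s_Xy_{r_X}$. The row then takes at most
$$1+\rho_Xs_Xy_{r_X}\le(1+y_{r_X})(1+\rho_X)(1+s_X)$$
values.

By injectivity, $\prod_r(1+y_r)$ is at most the product of these bounds. The factors $1+y_{r_X}$ cancel. With $\mathcal E=\sum_{r\text{ minor}}\lg(1+y_r)$, we obtain
$$\mathcal E\le(\sigma+1)\lg(p+1)+\sum_i\lg(1+\rho_i)+\sum_i\lg(1+s_i).$$

We have $\sum_i\rho_i\le(\lambda+2)s$ and $\sum_is_i=s$. Each minor rule contributes at least $1$ to $\mathcal E$, so $s\le\nu+\mathcal E$. Concavity of the logarithm gives
$$\mathcal E\le(\sigma+1)\lg(p+1)+\nu\lg(\lambda+2)+2\nu\lg(2+\mathcal E/\nu).$$
Now $2\lg(2+u)\le u/2+4$ for $u\ge0$, and $16(\lambda+2)\le\lambda^6$. Hence
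$$\mathcal E\le2(\sigma+1)\lg(p+1)+12\nu\lg\lambda .$$
Finally, $y\le p\lg(1+y)/\lg(p+1)$ for $0\le y\le p$, again by concavity. So $\Phi_p\le p\,\mathcal E/\lg(p+1)$. ∎

### 5.2 Assembling the Trees

We grow $K'$ trees from a stock that initially holds $x_r$ copies of each rule $r$. The partial trees are kept in *groups*, and the members of a group are identical. At the start there is one group, and each member is a single unexpanded occurrence of $A$.

At all times, the vector of unexpanded occurrences equals $\partial$ of the stock. This holds initially, and using a rule changes both sides equally. In particular, the stock has at least as many rules with head $X$ as there are unexpanded occurrences of $X$.

While an unexpanded occurrence remains, choose a group containing one. Let $g$ be the size of the group and $X$ the variable. Treat that occurrence in all $g$ members as follows.

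- If some minor rule $r$ with head $X$ has $j>0$ copies in stock, apply it in $\min(j,g)$ members. If $j<g$, this splits the group into groups of sizes $j$ and $g-j$.
- Otherwise at least $g$ copies of $r_X$ are in stock. Apply $r_X$ in every member.

Each step uses stock, so the process ends with $K'$ complete trees. The leftover stock $z$ satisfies $\partial z=0$. By Lemma 5.1 we can insert it into the trees that were set aside. The resulting $K$ trees have the required total size and Parikh vector.

Only minor rules cause splits. Each causes at most one, because a split exhausts its stock. There are $\Phi_1$ minor rules, so there are at most $n+1+\Phi_1\le H_1(n)$ distinct trees. This proves part 1.

For part 2, consider the potential $\sum(g-p)^+$, summed over the groups. It starts at no less than $K-n-p$. A split caused by $r$ lowers it by
$$(g-p)^+-(j-p)^+-(g-j-p)^+\ \le\ j-(j-p)^+\ \le\ \min(x_r,p).$$
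The final potential is thus at least $K-n-p-\Phi_p\ge K-H_p(n)>0$. Some group has more than $p$ members.

For the last claim of the theorem, take the variables $Q,Y_1,\dots,Y_h$ of Section 4.3 with $k=1$, $b=4$ and $h=n-1$. Let the family contain one $Q$-tree for each vector of $C$. Its total Parikh vector $w$ has a unique representation, so any replacement has at least
$$|C|\ge\tau(n-1+\sigma)/4\ge(n+\sigma)(\lg\lambda)/16$$
distinct trees. ∎

## 6. Bounding the Number of Iterations

We now prove Theorem 1.2. Call a parse tree *reducible* if some tree with the same root head, size and Parikh vector contains $p+1$ node-disjoint copies of one wedge.

**Lemma 6.1.** *If a program is $p$-wedge-stable and every parse tree of depth greater than $q$ is reducible, then its rate is at most $q$.*

*Proof.* Fix $i$ and let $s=f_i^{(q)}(\mathbf 0)$. We show by induction on size that $s$ absorbs $Z(T)$ for every tree $T$ rooted at $X_i$ of depth greater than $q$. By (1), this suffices.

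Let $T'$ witness that $T$ is reducible. Every wedge contains a simple one, so $T'$ contains $p+1$ disjoint copies of a simple wedge $W$. Put $u=Z(W)$. For $0\le j\le p$, let $T_j$ be $T'$ with $p+1-j$ of the copies cut out. Then
$$Z(T_j)=Z(T_0)\otimes u^j,\qquad Z(T)=Z(T_0)\otimes u^{p+1}.$$
The trees $T_j$ have different sizes, all smaller than that of $T$. Those of depth at most $q$ give distinct summands of $s$ in (1). The others are absorbed by $s$, by induction, so their values can be added without changing $s$. Hence $s=s'\oplus Z(T_0)\otimes u^{(p)}$ for some $s'$. Since $u$ is $p$-stable,
$$s\oplus Z(T)=s'\oplus Z(T_0)\otimes u^{(p+1)}=s. \qquad ∎$$

*Proof of Theorem 1.2.* The wedges at a variable $A$ are the parse trees of a grammar with $2n$ variables. To build it, keep all the rules and add a marked copy $\hat X$ of each variable $X$. For each rule with head $X$ and each variable occurrence $Y$ in its body, add a rule with head $\hat X$ in which that occurrence becomes $\hat Y$. If $Y=A$, also add a rule with head $\hat X$ in which that occurrence is deleted. The trees rooted at $\hat A$ correspond bijectively to the wedges at $A$, with the same size and Parikh vector.

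Let $K=\lfloor H_p(2n)\rfloor+1$ and $q=nK$. A tree of depth greater than $q$ has a path on which some head $A$ occurs $K+1$ times. These nodes delimit $K$ consecutive wedges at $A$. By Theorem 3.2 for the marked grammar, we can replace them by $K$ wedges at $A$ with the same total size and Parikh vector, $p+1$ of which are identical. So the tree is reducible, and Lemma 6.1 bounds the rate by $q$.

Put $L=(n+\sigma)\log_{p+1}\lambda$. Since $p\ge\lg(p+1)$, we have $2n+1\le2pL$. Therefore $K\le5p\sigma+26pL$, and $q\le26B$. ∎

## 7. Conclusion

Wedge stability gives a worst-case rate of $\Theta(pn(\sigma+(n+\sigma)\log_{p+1}\lambda))$, and product stability gives the same rate when $p\ge2$. The dependence on $\sigma$ and $\lambda$ and the gap between linear and nonlinear programs, which both disappear in [5], are unavoidable under the hypothesis used in [9].

Stability of the input values alone gives no bound at all. In $\mathbf A(p,\{1\})$ with $\sigma=1$, the element $a_1$ is $p$-stable. But every set of odd numbers is closed, so $X\to a_1a_1X\mid a_1$ diverges.

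Two cases remain open. For $1$-product-stable programs with $\sigma=\lambda=2$, the worst-case rate lies between $\Omega(n^{3/2})$ and $O(n^2)$. Corollary 1.4 leaves the range $p/2<t\le p$ undecided.

## Appendix A. Omitted Proofs

*Proof of Corollary 1.3.* Use $\mathbf A(p,\mathbb N)$ and $a=a_1$. The upper bound is Theorem 1.2 with $\sigma=2$ and $\lambda=3$.

For the lower bound, take the grammar of Section 4.3 with $\sigma=1$ and $\lambda=2$. Add two atoms, with $U$-values $a$ and $1$. Replace each occurrence of $a_1$ by the first atom, and pad each body to length two with the second. Record the resulting rules as tuples of $E$ with value $1$. The Parikh vectors and the cycle $X_1,\dots,X_\ell$ are unchanged, so the proof of Lemma 4.2 still applies. ∎

*Proof of Corollary 1.4.* Suppose $t\le p/2$, and let $p'=\lfloor p/t\rfloor\ge2$. In $\mathbf A(p',\mathbb N^\sigma)$, let $u$ be a sum of at most $t$ products. Each term in the expansion of $u^{p+1}$ has more than $tp'$ factors, so it repeats some summand of $u$ at least $p'+1$ times. It is therefore absorbed by the sum of $p'+1$ terms of lower powers of $u$. By idempotence, $u$ is $p$-stable. Theorem 1.1 with parameter $p'$ gives $\Omega(n^2)$, and Theorem 1.2 gives $O(n^2)$.

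Suppose $t\ge p+1$, and let $u$ be any sum of products of input values. A term of $u^{p+1}$ involves at most $p+1$ summands of $u$; let $v$ be their sum. By idempotence and the stability of $v$, the term is absorbed by $v^{(p)}$, and hence by $u^{(p)}$. So the subsemiring generated by the input values is $p$-stable. Theorem 1.2 of [5] states that a program with $n$ ground IDB atoms over a $p$-stable commutative semiring converges within $(2p+2)n$ steps. ∎

*Proof of Proposition 1.5.* A parse tree of a linear program is a path. Suppose it has $\Delta>n$ nodes. Its most frequent head $A$ delimits $K\ge1$ consecutive wedges, where $\Delta\le n(K+1)\le2nK$.

Consider the multisets of wedges at $A$ with the same cardinality, total size and total Parikh vector. Choose the one with the lexicographically least multiplicity vector $x$. These are $\mu=\sigma+2$ linear constraints with nonnegative coefficients, and their right-hand sides sum to at most $(\lambda+2)\Delta\le4\lambda nK$.

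As in Lemma 5.2, the constraint map is injective on $\prod_W[0,x_W]$. If the tree is not reducible, then every $x_W\le p$, and the AM–GM inequality gives
$$(p+1)^{K/p}\le\prod_W(1+x_W)\le(1+4\lambda nK/\mu)^\mu .$$
Put $\theta=K/(p\mu)$. If $\theta\ge1$, then, using $\theta\le2\cdot2^{\theta/2}$,
$$(p+1)^\theta\le4\lambda n(p+1)\theta\le8\lambda n(p+1)^{1+\theta/2}.$$
So in all cases $\theta\le2+2\log_{p+1}(8\lambda n)$. Trees that are not reducible thus have depth $O(pn\sigma(1+\log_{p+1}(\lambda n)))$, and Lemma 6.1 applies. ∎

*Proof of Proposition 1.6.* Work in $\mathbf A(1,\mathbb N^2)$. Let $\beta=4^{m+1}$ and $N=\sum_{i=1}^m\beta^i$. Let $c_i=(\beta^i,N-\beta^i)$ for $1\le i\le m$, and let $w=\sum_ic_i$.

Let $F\subseteq\mathbb N^2$ consist of two kinds of vectors:

- those of $1$-norm greater than $mN$;
- those of the form $\sum_ix_ic_i$, where $x\in\mathbb Z^m$ has an even entry and $\|x\|_\infty\le3^{l}$ for $l=\sum_ix_i$.

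A vector of the second kind has $1$-norm $lN$. Every sum of fewer than $m$ of the $c_i$ is of the second kind.

To see that $F$ is closed, take distinct $y\le y'$ in $F$ with $\|2y'-y\|_1\le mN$. Both are of the second kind, with coefficient vectors $x,x'$ whose sums satisfy $l<l'$. The vector $2x'-x$ has the same parities as $x$, sum at least $l'+1$, and entries of absolute value at most $3^{l'+1}$. So $2y'-y\in F$.

If $w$ were in $F$, we would have $\sum_i(x_i-1)\beta^i=0$ with $|x_i-1|\le3^m+1<\beta$. This forces every $x_i=1$, which leaves no even entry. So $w\notin F$.

Repeated squaring derives all the words $a_1^{\beta^i}$ and $a_2^{\beta^i}$ with $O(m^2)$ variables and binary rules. Each $a^{c_i}$ is a product of $m$ of these words, so $O(m^2)$ further variables give a variable $Q$ with Parikh set $\{c_1,\dots,c_m\}$. Choose $m=\Theta(\sqrt n)$ so that at most $n/2$ variables are used, and spend the rest on the cycle. Lemma 4.2 gives a rate above $mn/2=\Omega(n^{3/2})$. ∎
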